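# THEORY FOR GROUP-ROBUST CONTINUAL LEARNING WITHOUT GROUP IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group-robust continual learning (GRCL) asks a model trained on a stream of tasks to serve every group that has appeared, however rarely. When tasks carry no group label, existing methods first identify the group of each task. For groups at distance $\gamma$ in maximum mean discrepancy, this takes order $\gamma^{-2}$ samples per task. We show that identification is unnecessary, and we determine how large a task has to be. For at most $K$ groups with unknown stationary frequencies, the answer, up to universal constants, is

$$N(K,\gamma)=\min\left\{K,\ \ \frac1\gamma\sqrt{\frac{\ln K}{\ln\big(e+1/(\gamma^2\ln K)\big)}},\ \ \frac1{\gamma^2}\right\}.$$

Above this size, a nonparametric learner has excess risk $O(t^{-1/2})$ after $t$ tasks. Below it, half of the groups can be invisible in the law of the stream, and every learner can be forced to a constant excess risk. In particular, order $1/\gamma$ samples per task suffice for any polynomial number of groups, even when such tasks reveal almost nothing about their own identity. The proof combines random phases with Macaulay's theorem on Hilbert functions. For larger tasks and the regularized objective, we also give a rehearsal algorithm that assigns no group labels and whose buffer is polylogarithmic in the length of the stream, whatever the number of groups.

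## 1 INTRODUCTION

A deployed AI agent learns from short episodes, and the populations behind these episodes return at very different rates. For example, a clinical assistant may receive a few records at a time from unnamed clinics, some of which report only occasionally. GRCL, introduced by Anonymous (2027), protects such populations with an objective that counts each distinct group once. The learner must therefore recover the distinct groups from a stream in which they are unlabeled and repeated.

However, the available methods do this by labeling every task. Both rules of Anonymous (2027) assume that the groups are $\gamma$-separated in maximum mean discrepancy (MMD; Gretton et al., 2012), and both need $\Omega(\gamma^{-2})$ samples per task. Buffer-MMD also stores a prototype of every group. EM-MMD needs a known parametric family and a good initialization, and its risk bound retains a term inversely proportional to the smallest group frequency.

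A neighboring literature studies mixtures observed through batches drawn from a single component. Without separation, $2K-1$ samples per batch are necessary and sufficient for identifiability (Teicher, 1963; Rabani et al., 2014; Vandermeulen & Scott, 2019), and consistent estimators exist (Ritchie et al., 2020). Fewer samples suffice for generic components (Allman et al., 2009), or when small sets of components are linearly independent (Vandermeulen & Saitenmacher, 2024). Separation does not imply these conditions. Super-resolution does use separation (Candès & Fernandez-Granda, 2014; Huang & Kakade, 2015), but it concerns Fourier measurements of points in Euclidean space. To our knowledge, the batch size needed for separated distributions has not been determined. This leads to our question: **How large must a task be for GRCL with unknown groups to be possible, and must the learner identify its group at all?**

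We answer it in three steps.

- In Section 2, we construct separated groups that leave no trace in the law of a stream of small tasks. This gives a lower bound for all learners, including those with unlimited memory.
- In Section 3, we prove our main result, a matching upper bound for every $K$ and $\gamma$. When $K\approx\gamma^{-2}$, for example, both the $2K-1$ bound and identification require order $\gamma^{-2}$ samples, whereas the correct order is $\gamma^{-1}$.
- In Section 4, we turn to larger tasks with arbitrary arrivals. We show that a rehearsal learner need not keep a prototype of every group, or know whether an arriving group is new.

## 2 SYSTEM MODEL AND PROBLEM FORMULATION

We first recall the GRCL model, and then show what small tasks can hide.

### 2.1 GRCL WITH UNKNOWN GROUPS

At time $t$, the learner receives a task $D_t\in\mathcal Z^n$ of $n$ i.i.d. samples from $\mathcal D_{I_t}$ and outputs a model $w_t\in\mathcal W$. The identities $I_t$ are not observed, and the tasks are independent given the identities. Let $\mathcal K_t=\{I_1,\dots,I_t\}$, $K_t=|\mathcal K_t|$ and $L_k(w)=\mathbb E_{z\sim\mathcal D_k}\ell(w,z)$. With $u_t$ uniform on $\mathcal K_t$ and $\lambda\ge0$, the objective is

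$$\phi_t(w)=\max_{q\in\Delta(\mathcal K_t)}\Big\{\sum_k q^kL_k(w)-\lambda\,\mathrm{KL}(q\|u_t)\Big\}=\lambda\ln\Big(\frac1{K_t}\sum_{k\in\mathcal K_t}e^{L_k(w)/\lambda}\Big),\tag{1}$$

which is $\max_kL_k(w)$ when $\lambda=0$. The excess risk is $\mathcal E(w_t)=\mathbb E[\phi_t(w_t)-\min_w\phi_t(w)]$. Changing every $L_k$ by at most $\eta$ changes (1) by at most $\eta$.

**Assumption 1 (Regularity).** The set $\mathcal W\subset\mathbb R^d$ is compact, with $\|w\|\le W$ on it. The loss takes values in $[0,1]$ and is $L$-Lipschitz in $w$. The $\sigma$-algebra of $\mathcal Z$ is countably generated.

**Assumption 2 (Separation).** The kernel is $\kappa(z,z')=\langle\Phi(z),\Phi(z')\rangle$, where $\Phi$ maps measurably into the unit ball of a separable Hilbert space $\mathcal H$. Write $\mu_P=\mathbb E_P\Phi$ and $\mu_k=\mu_{\mathcal D_k}$. For some $\gamma\in(0,1]$ and all $j\ne k$,
$$\mathrm{MMD}(\mathcal D_j,\mathcal D_k)=\|\mu_j-\mu_k\|\ge\gamma .$$

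Until Section 4, arrivals are *stationary*, as in the analysis of EM-MMD. That is, the $I_t$ are i.i.d. on finitely many groups, with unknown probabilities $\pi_k>0$. The tasks are then i.i.d. with law

$$Q=\sum_k\pi_k\,\mathcal D_k^{\otimes n}.\tag{2}$$

### 2.2 LIMITATIONS OF SMALL TASKS

Identification fails when $n\ll\gamma^{-2}$, already for two groups. Under the kernel $\mathbf 1\{z=z'\}$, coins with biases $\frac12\pm\gamma/\sqrt8$ are at MMD distance $\gamma$, but their $n$-fold products are at total variation distance $O(\gamma\sqrt n)$. The next lemma describes when learning itself fails.

**Lemma 1.** *Let $n,v\ge1$ be integers with $n+v\le\sqrt v/(50\gamma)$, and let $J=\binom{n+v}{v}$. There are two instances satisfying Assumptions 1 and 2, with $J$ and $2J$ groups, that have the same sample space, kernel, loss and task law. For every $\lambda\ge0$, every learner has $\limsup_t\mathcal E(w_t)\ge1/64$ on one of them.*

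Appendix A contains the proof. The second instance adds $J$ rare groups that prefer the opposite prediction, and a small change in the other frequencies cancels their contribution to (2) exactly. The loss is a one-dimensional squared loss, so the difficulty comes entirely from the unknown groups.

## 3 GRCL AT THE OPTIMAL TASK SIZE

Lemma 1 rests on a linear relation among the measures $\mathcal D_k^{\otimes n}$. We first bound the size at which such a relation can exist. We then build a learner that succeeds whenever the tasks are a constant factor larger.

### 3.1 LINEAR INDEPENDENCE OF SEPARATED GROUPS

**Proposition 1.** *There is a universal constant $C_0$ with the following property. Let $K\ge2$, and suppose that at most $K$ distributions $\mathcal D_k$ satisfy Assumption 2. Then the measures $\mathcal D_k^{\otimes r}$ are linearly independent for every integer $r>C_0N(K,\gamma)$.*

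A *polynomial of degree at most $j$* is a finite complex linear combination of products of at most $j$ functionals $P\mapsto\mathbb E_Pf$, with $f$ bounded and measurable. It is the integral of a bounded function against $P^{\otimes j}$. The proof of Proposition 1 uses the following approximation result.

**Lemma 2.** *There is a universal constant $C_1\ge2$ with the following property. Let $R\ge1$, and let $\xi$ be a standard Gaussian vector in a finite-dimensional subspace of $\mathcal H$. There is a polynomial $p_\xi$ of degree at most $C_1R$ such that, for every distribution $P$,*
$$\mathbb E_\xi\big|p_\xi(P)-e^{iR\langle\xi,\mu_P\rangle}\big|^2\le\tfrac18 .$$

Both proofs are in Appendix B. The usual route to independence makes an interpolation matrix diagonally dominant, which costs degree $O(\gamma^{-1}\ln K)$ with Chebyshev polynomials. We count dimensions instead. If a relation exists at size $r$, Lemma 2 forces the dimension of the space of polynomials on the groups to grow by a factor $\exp(\Omega(r^2\gamma^2))$ between degrees $r/4$ and $r/2$. Macaulay's theorem says that such growth requires many more points than the growth factor itself. This produces the logarithm in the denominator of $N(K,\gamma)$.

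Several ingredients are borrowed. Gaussian frequencies are used by Huang & Kakade (2015). Lemma 2 is modeled on quantum mean estimation, namely the level slicing of Heinrich (2002) and Montanaro (2015) and the directional phases of Cornelissen et al. (2022). The orthogonality that we extract from a relation is a form of Gale duality (Eisenbud & Popescu, 2000).

### 3.2 A MODEL UPDATE WITHOUT TASK LABELS

The learner fits (2) with as few components as possible, following the minimum-distance approach to mixtures (e.g., Chen & Kalbfleisch, 1996). Fix a countable algebra $\mathcal A$ that generates the $\sigma$-algebra of $\mathcal Z$. List the boxes $A_1\times\dots\times A_n$ with sides in $\mathcal A$ as $B_1,B_2,\dots$. For a signed measure $\sigma$ on $\mathcal Z^n$, define

$$\|\sigma\|_*=\sum_i2^{-i}\Big(|\sigma(B_i)|+\sup_{w\in\mathcal W}\Big|\int_{B_i}\ell(w,z_n)\,d\sigma\Big|\Big).\tag{3}$$

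Let $Q_t$ be the empirical law of $D_1,\dots,D_t$. Let $\mathcal M_k$ be the set of mixtures $\sum_{j\le k}\hat\pi_j\hat P_j^{\otimes n}$ of arbitrary distributions $\hat P_j$. The update has three steps.

1. Let $\hat K$ be the least $k$ for which $\mathcal M_k$ is within distance $t^{-1/4}$ of $Q_t$, or $1$ if there is none.
2. Choose $\hat Q\in\mathcal M_{\hat K}$ that minimizes $\|\hat Q-Q_t\|_*$ up to $1/t$.
3. Let $w_t$ minimize (1), with the components of $\hat Q$ as the groups.

The update does not use $K$, $\gamma$, $\pi$ or the kernel.

**Proposition 2.** *Suppose that Assumption 1 holds, that the measures $\mathcal D_k^{\otimes r}$ are linearly independent for some $r\ge1$, and that $n\ge4r$. Then $\mathcal E(w_t)=O(t^{-1/2})$, with a constant that depends on the instance.*

See Appendix B for the proof. Together with Lemma 1 and Proposition 1, this gives our main result.

**Theorem 1.** *There are universal constants $c,C>0$ such that the following holds under Assumptions 1 and 2 and stationary arrivals, for all $K\ge2$, $\gamma\in(0,1]$ and $\lambda\ge0$.*

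*(a) If $n\ge CN(K,\gamma)$, the learner above has $\mathcal E(w_t)=O(t^{-1/2})$ on every instance with at most $K$ groups.*

*(b) If $1\le n\le cN(K,\gamma)$, there are two instances with at most $K$ groups, sharing their sample space, kernel and loss, such that every learner has $\limsup_t\mathcal E(w_t)\ge1/64$ on one of them.*

The threshold grows like $K$ until $K\approx1/\gamma$. It then stays of order $1/\gamma$ while $K$ is any fixed power of $1/\gamma$. It reaches the identification size $\gamma^{-2}$ only when $K=\exp(\Omega(\gamma^{-2}))$. The frequencies affect how long learning takes, but above the threshold they cause no residual error.

## 4 REPLAY ALGORITHM DESIGN WITHOUT A PROTOTYPE PER GROUP

The learner of Section 3 is not confined to a replay buffer. We now consider larger tasks, for which two tasks can be compared reliably, and allow any arrival sequence fixed in advance.

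Algorithm 1 keeps a random sample of the distinct groups. It adapts the distinct-elements sampler of Chakraborty et al. (2022), in the form given by Knuth (2023). That sampler uses only equality tests against stored items, and MMD comparisons can supply these tests. Distinct sampling with near-duplicates was studied by Chen & Zhang (2018) for Euclidean data.

> **Algorithm 1** Last-Arrival Replay, with $G$ slots of $m$ samples
>
> Set $p\leftarrow1$. For $t=1,\dots,T$:
> 1. Let $S_t$ be the first $m$ samples of $D_t$. Delete any stored pair $(S,\rho)$ with $\mathrm{MMD}(S,S_t)\le\gamma/2$.
> 2. Draw a priority $\rho_t\sim\mathrm{Unif}(0,1)$. If $\rho_t<p$, store $(S_t,\rho_t)$.
> 3. If $G+1$ pairs are stored, delete the one with the largest priority and set $p$ to that priority.
> 4. Let $w_t$ minimize (1), with the stored empirical distributions as the groups.

**Proposition 3.** *Let Assumptions 1 and 2 hold, and let $\lambda>0$ and $\varepsilon\in(0,1/2)$. Put $\Lambda=d\ln(1+2LW/\varepsilon)+\ln(T/\varepsilon)$ and, for a sufficiently large universal constant $C_2$,*
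$$m=\lceil C_2\Lambda(\gamma^{-2}+\varepsilon^{-2})\rceil,\qquad G=\lceil C_2\Lambda e^{1/\lambda}\varepsilon^{-2}\rceil .$$
*If $n\ge m$, then Algorithm 1 has $\mathcal E(w_t)\le9\varepsilon$ for every $t\le T$.*

Appendix C gives the proof. With the other parameters fixed, the buffer holds $O(\ln^2T)$ samples, whereas Buffer-MMD holds $\Omega(K_T)$. The role of $\lambda>0$ is consistent with Chen et al. (2022), who prove that accuracy on every task can require memory linear in the number of tasks.

## 5 CONCLUSION

We determined, up to universal constants, the task size at which GRCL with unknown stationary groups becomes possible. It can be as small as the square root of the size needed to identify a task's group. The result is statistical: the learner that attains it is not efficient, and its convergence constant can be very large. For larger tasks, we showed that the buffer need not represent every group. We have not obtained the optimal task size and a small buffer simultaneously.

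## REFERENCES

E. Allman, C. Matias, and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

Anonymous. Theory for group-robust continual learning. Under review at ICLR, 2027.

A. Björner, P. Frankl, and R. Stanley. The number of faces of balanced Cohen–Macaulay complexes and a generalized Macaulay theorem. *Combinatorica*, 1987.

E. Candès and C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Communications on Pure and Applied Mathematics*, 2014.

S. Chakraborty, N. V. Vinodchandran, and K. Meel. Distinct elements in streams: An algorithm for the (text) book. *ESA*, 2022.

J. Chen and J. Kalbfleisch. Penalized minimum-distance estimates in finite mixture models. *Canadian Journal of Statistics*, 1996.

J. Chen and Q. Zhang. Distinct sampling on streaming data with near-duplicates. *PODS*, 2018.

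X. Chen, C. Papadimitriou, and B. Peng. Memory bounds for continual learning. *FOCS*, 2022.

A. Cornelissen, Y. Hamoudi, and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.

D. Eisenbud and S. Popescu. The projective geometry of the Gale transform. *Journal of Algebra*, 2000.

S. Eliahou. Wilf's conjecture and Macaulay's theorem. *Journal of the European Mathematical Society*, 2018.

A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 2012.

S. Heinrich. Quantum summation with an application to integration. *Journal of Complexity*, 2002.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

Q. Huang and S. Kakade. Super-resolution off the grid. *NeurIPS*, 2015.

D. Knuth. The CVM algorithm for estimating distinct elements in streams. Note, 2023.

F. S. Macaulay. Some properties of enumeration in the theory of modular systems. *Proceedings of the London Mathematical Society*, 1927.

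A. Montanaro. Quantum speedup of Monte Carlo methods. *Proceedings of the Royal Society A*, 2015.

Y. Rabani, L. Schulman, and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.

A. Ritchie, R. Vandermeulen, and C. Scott. Consistent estimation of identifiable nonparametric mixture models from grouped observations. *NeurIPS*, 2020.

H. Teicher. Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 1963.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

R. Vandermeulen and R. Saitenmacher. Generalized identifiability bounds for mixture models with grouped samples. *IEEE Transactions on Information Theory*, 2024.

R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 2019.

## A MISSING DETAILS IN SECTION 2

*Proof of Lemma 1.* Let $\mathcal Z=[v]\times\{\pm1\}$ and $\kappa(z,z')=\mathbf 1\{z=z'\}$. For $x\in[-1,1]^v$, put $P_x(i,s)=(1+sx_i)/(2v)$. Then
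$$\mathrm{MMD}(P_x,P_{x'})=\frac{\|x-x'\|_2}{\sqrt2\,v}.$$

**The groups.** Take a maximal $2v\gamma$-separated subset of $(1/2,1)^v$. The balls of radius $2v\gamma$ around its points cover this cube. The unit ball has volume at most $(2\pi e/v)^{v/2}$, so the number of points is at least
$$(17\gamma\sqrt v)^{-v}\ge\big(e(n+v)/v\big)^v\ge J .$$
Keep $J$ of them, $x^1,\dots,x^J$.

The polynomials of degree at most $n$ on $\mathbb R^v$ form a space of dimension $J$. The determinant of the evaluation matrix of a basis is a nonzero polynomial in the $J$ points. After an arbitrarily small perturbation, this determinant is nonzero, and the points remain in the cube and $\sqrt2v\gamma$-separated. Moreover, $\|x^j+x^l\|_2\ge\sqrt v\ge\sqrt2v\gamma$, because $\gamma\sqrt v\le1/50$. Hence the $2J$ distributions $P_{\pm x^j}$ satisfy Assumption 2.

**The frequencies.** Let $\beta_1,\dots,\beta_J$ be the Lagrange polynomials of the points, so that $\sum_j\beta_j=1$. Every entry of $P_x^{\otimes n}$ has degree at most $n$ in $x$, and therefore
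$$P_x^{\otimes n}=\sum_j\beta_j(x)P_{x^j}^{\otimes n}.$$
Instance I gives each $P_{x^j}$ frequency $1/J$. Instance II gives each $P_{-x^j}$ frequency $\eta$, and gives $P_{x^j}$ frequency $1/J-\eta\sum_l\beta_j(-x^l)$. For small $\eta>0$, these frequencies are positive and sum to one. By the last display, the two task laws coincide.

**The risk.** Let $\mathcal W=[-1,1]$ and $\ell(w,(i,s))=(w-s)^2/4$. The risk under $P_x$ is $(w^2-2w\bar x+1)/4$, where $\bar x$ is the mean coordinate of $x$. Consider each objective after all its groups have appeared.

In instance I, every group has $\bar x>1/2$. For $w\le1/2$, its risk at $w$ exceeds its risk at $1/2$ by at least $(1/2-w)^2/4$. The excess of any $w$ is therefore at least $(1/2-w)_+^2/4$.

In instance II, the objective is at least the average risk $(w^2+1)/4$, with equality at $w=0$. The excess of $w$ is therefore at least $w^2/4$.

These two bounds sum to at least $1/32$. The law of $w_t$ is the same in both instances, and all groups have appeared with probability tending to one. Hence the sum of the two excess risks has lower limit at least $1/32$. ∎

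## B MISSING DETAILS IN SECTION 3

*Proof of Lemma 2.* **One variable.** For an integer $j\ge0$, put $\eta_j=\pi/(j+2)$. Let $\vartheta\in[-\pi,\pi]$ have the Fejér–Korovkin density, which is proportional to
$$\Big|\sum_{l=0}^j\sin((l+1)\eta_j)e^{il\vartheta}\Big|^2.$$
This is an even trigonometric polynomial of degree $j$, and $\mathbb E\cos\vartheta=\cos\eta_j$. Hence $\mathbb E(1-\cos\vartheta)\le\eta_j^2/2$ and $\mathbb E\sin^2\vartheta\le\eta_j^2$.

For $x=(1-\cos\theta)/2$, put $\hat x=(1-\cos(\theta+\vartheta))/2$ and $q_j(x)=\mathbb Ee^{iR\hat x}$. This expectation is an even trigonometric polynomial in $\theta$ of degree at most $j$. Thus $q_j$ is a polynomial in $x$ of degree at most $j$, with $|q_j|\le1$ on $[0,1]$. The addition formula gives $|\hat x-x|\le\frac12(1-\cos\vartheta)+\sqrt x\,|\sin\vartheta|$. Consequently,

$$|q_j(x)-e^{iRx}|\le R(\eta_j\sqrt x+\eta_j^2),\qquad x\in[0,1].\tag{4}$$

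**Slicing.** Put $g(z)=\langle\xi,\Phi(z)\rangle$. For fixed $\xi$ this is a bounded function, and for fixed $z$ it is a centered Gaussian with variance at most one. For integers $s\ge0$, define
$$x_s^\pm(P)=\mathbb E_P\min\{1,(\pm g-s)_+\}\in[0,1].$$
These functionals have degree one, and
$$\langle\xi,\mu_P\rangle=\sum_{s\ge0}(x_s^+-x_s^-),\qquad \mathbb E_\xi\,x_s^\pm\le e^{-s^2/2}.$$

For a constant $b\ge1$, let $j_s=\lfloor bR/(s+1)^2\rfloor$ and $S=\lceil(bR)^{1/5}\rceil$. Define
$$p_\xi=\prod_{s<S}q_{j_s}(x_s^+)\,\overline{q_{j_s}(x_s^-)} .$$
Its degree is at most $2\sum_sj_s\le4bR$. All factors lie in the unit disk, so their errors add. We use (4) and Jensen's inequality for $s<S$, and $|1-e^{iRx}|\le Rx$ for $s\ge S$. This gives
$$\mathbb E_\xi\big|p_\xi(P)-e^{iR\langle\xi,\mu_P\rangle}\big|\le\frac{2\pi}b\sum_{s\ge0}(s+1)^2e^{-s^2/4}+\frac{2\pi^2S^5}{b^2R}+2R\sum_{s\ge S}e^{-s^2/2}.$$
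We have $bR\le S^5\le32bR$, and the last sum is $O(S^{-5})$. Each term is therefore $O(1/b)$, with a universal constant. Choose $b$ so that the total is at most $1/16$. The error never exceeds $2$, so its second moment is at most $1/8$. Take $C_1=4b$. ∎

We use the theorem of Macaulay (1927) in its real-parameter form (Björner et al., 1987; Eliahou, 2018). For real $x\ge0$, write $\binom{j+x}{j}=\prod_{l=1}^j(1+x/l)$.

**Lemma 3 (Macaulay).** *Let $\bigoplus_{j\ge0}E_j$ be a commutative graded algebra over the field $E_0$, generated by the finite-dimensional space $E_1$. If $j\ge1$ and $\dim E_j=\binom{j+x}{j}$ with $x\ge0$, then $\dim E_{j-1}\ge\binom{j-1+x}{j-1}$.*

We also need some elementary facts about $N$. Put
$$y=\gamma^2\ln K,\qquad\chi=\min\Big\{1,\sqrt{y/\ln(e+1/y)}\Big\},\qquad F(u)=u^2\ln(e/u),$$
so that $N=\min\{K,\chi/\gamma^2\}$. Both $F(u)$ and $F(u)/u$ increase on $(0,1]$. For $\alpha,u\in(0,1]$,

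$$F(\alpha u)\le\alpha F(u),\qquad F(\chi)\le2y,\qquad F(\chi)\ge y/2\ \text{ if }y\le1.\tag{5}$$

Indeed, if $y\le1$ and $l=\ln(e+1/y)$, then $\ln(e/\chi)=1+\frac12\ln(1/y)+\frac12\ln l$ lies in $[l/2,2l]$. If $y>1$, then $F(\chi)\le1$ and $\chi\ge1/2$. Finally, the inequalities $\ln(e+1/y)\le1+1/(ey)$ and $y\ge\gamma^2\ln2$ give $N\ge1/2$.

*Proof of Proposition 1.* Suppose that $\sum_k\nu_k\mathcal D_k^{\otimes r}=0$ for a nonzero real vector $\nu$ and some $r\ge1$. Discard the groups with $\nu_k=0$. Then

$$\sum_k\nu_k\,p(\mathcal D_k)=0\quad\text{for every polynomial $p$ of degree at most $r$.}\tag{6}$$

**Step 1: $r<K$ and $r\gamma^2\le8$.** The polynomial $\prod_{j\ne k}\langle\mu_P-\mu_j,\mu_k-\mu_j\rangle$ has degree at most $K-1$ and is nonzero only at group $k$. Hence (6) forces $r<K$.

Let $\Omega_k\subset\mathcal Z^r$ be the event that the empirical mean of $\Phi$ is at distance less than $\gamma/2$ from $\mu_k$. These events are disjoint, and Chebyshev's inequality gives $\mathcal D_k^{\otimes r}(\Omega_k)\ge1-4/(r\gamma^2)$. Integrating $\sum_j\operatorname{sign}(\nu_j)\mathbf 1_{\Omega_j}$ against the relation gives
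$$0\ge\sum_k|\nu_k|\Big(1-\frac8{r\gamma^2}\Big).$$
Thus $u:=r\gamma^2/8\le1$.

**Step 2: dimensions grow quickly.** In this step and the next, assume $r\gamma\ge24C_1$. Put $a=\lfloor r/4\rfloor\ge r/8$ and $R=a/C_1$, so that $R\ge R\gamma\ge3$.

Let $E_j$ be the space of vectors $(p(\mathcal D_k))_k$ with $\deg p\le j$, and let $H(j)=\dim E_j$. Put $V_j=\operatorname{diag}(\sqrt{|\nu_k|})E_j$. Let $A$ and $B$ be the orthogonal projections onto $V_a$ and $V_{2a}$, and let $\Sigma=\operatorname{diag}(\operatorname{sign}\nu_k)$.

Applying (6) to products $p\bar q$ with $\deg p,\deg q\le2a$ shows that $\Sigma V_{2a}\perp V_{2a}$. Hence $B+\Sigma B\Sigma\preceq I$. The two summands have the same diagonal, so

$$B_{kk}\le\tfrac12\quad\text{for all }k.\tag{7}$$

Let $\xi$ be a standard Gaussian vector in the span of the $\mu_k$, and take $p_\xi$ from Lemma 2. Define
$$U=\operatorname{diag}\big(e^{iR\langle\xi,\mu_k\rangle}\big),\qquad\tilde U=\operatorname{diag}\big(p_\xi(\mathcal D_k)\big).$$
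Since $\deg p_\xi\le a$, the matrix $\tilde U$ maps $V_a$ into $V_{2a}$. That is, $(I-B)\tilde UA=0$. Therefore
$$\mathbb E\|(I-B)UA\|_F^2\le\mathbb E\|(U-\tilde U)A\|_F^2=\sum_kA_{kk}\,\mathbb E|U_{kk}-\tilde U_{kk}|^2\le\tfrac18H(a).$$
As $\|UA\|_F^2=H(a)$, it follows that $\mathbb E\|BUA\|_F^2\ge\frac78H(a)$.

We can also compute this expectation directly:
$$\mathbb E\|BUA\|_F^2=\mathbb E\operatorname{tr}(BUAU^*)=\sum_{j,k}B_{kj}A_{jk}\,e^{-R^2\|\mu_j-\mu_k\|^2/2}.$$
By (7), the diagonal terms sum to at most $H(a)/2$. By separation and Cauchy–Schwarz, the other terms contribute at most
$$e^{-R^2\gamma^2/2}\|A\|_F\|B\|_F=e^{-R^2\gamma^2/2}\sqrt{H(a)H(2a)}.$$
Comparing the two estimates gives

$$\frac{H(2a)}{H(a)}\ge\frac9{64}e^{R^2\gamma^2}\ge e^{R^2\gamma^2-2}.\tag{8}$$

**Step 3: quick growth requires many groups.** Under coordinatewise multiplication, $\bigoplus_jE_j$ is a graded algebra over $\mathbb C$. It is generated by $E_1$, because $E_1$ contains the constants. Write $H(2a)=\binom{2a+x}{2a}$ with $x\ge0$. Repeated use of Lemma 3 gives $H(a)\ge\binom{a+x}a$, so
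$$\frac{H(2a)}{H(a)}\le\prod_{l=a+1}^{2a}(1+x/l)\le e^x .$$
By (8), $x$ is at least the integer $v=\lfloor R^2\gamma^2\rfloor-2$, which lies in $[R^2\gamma^2/2,\,R^2\gamma^2]$. Hence
$$K\ge H(2a)\ge\binom{2a+v}{v}\ge(2a/v)^v .$$
Since $u\le a\gamma^2\le2u$, we have $2a/v\ge C_1^2/u\ge e/u$ and $\gamma^2v\ge u^2/(2C_1^2)$. Taking logarithms gives $F(u)\le2C_1^2y$.

**Step 4: conclusion.** Suppose instead that $r\gamma<24C_1$. Using $s\ln(8e/s)\le8$ for $s>0$, and $r<K$, we get
$$\frac{F(u)}{\gamma^2}=\frac{(r\gamma)^2}{64}\Big(\ln\frac{8e}{(r\gamma)^2}+\ln r\Big)\le\frac18+9C_1^2\ln K .$$
In both cases, then, $F(u)\le10C_1^2y$.

If $y\le1$, (5) gives $F(u/(20C_1^2))\le y/2\le F(\chi)$, so $u\le20C_1^2\chi$. If $y>1$, then $u\le1\le2\chi$. Thus $r\le160C_1^2\chi/\gamma^2$. Together with $r<K$, this proves the proposition with $C_0=160C_1^2$. ∎

*Proof of Proposition 2.* In this proof $K$ is the true number of groups, and $O(\cdot)$ hides constants that depend on the instance. Each $\mathcal M_k$ is separable under (3). The near-minimizers can therefore be chosen measurably from fixed countable lists.

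**Stability.** Let $\hat Q=\sum_{j\le K'}\hat\pi_j\hat P_j^{\otimes n}$ with $K'\le K$, and let $\eta=\|\hat Q-Q\|_*$. We claim that, if $\eta$ is small enough, then $K'=K$ and, after relabeling,

$$\max_k\sup_w\big|\mathbb E_{\hat P_k}\ell(w,\cdot)-L_k(w)\big|=O(\eta).\tag{9}$$

A signed measure on $\mathcal Z^r$ that vanishes on all boxes with sides in $\mathcal A$ is zero. By independence, the vectors $\big(\prod_{l\le r}\mathcal D_k(A_l)\big)_k$ therefore span $\mathbb R^K$. So there are real polynomials $h_k$ of degree at most $r$, in finitely many variables $P(A)$ with $A\in\mathcal A$, such that $h_k(\mathcal D_j)=\mathbf 1\{j=k\}$.

For a fixed polynomial $p$ of degree at most $n$ in these variables, (3) gives

$$\sum_j\hat\pi_jp(\hat P_j)=\sum_j\pi_jp(\mathcal D_j)+O(\eta).\tag{10}$$

If $\deg p\le n-1$, the same holds for $p(P)\,\mathbb E_P\ell(w,\cdot)$, uniformly in $w$.

First take $p=h_k^2$. For small $\eta$, some index $j(k)$ satisfies $\hat\pi_{j(k)}h_k(\hat P_{j(k)})^2\ge\pi_k/(2K)$.

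Next take $p=h_k^2(h_l-\mathbf 1\{l=k\})^2$. It is nonnegative, has degree at most $4r$, and vanishes at every true group. Thus
$$h_l(\hat P_{j(k)})=\mathbf 1\{l=k\}+O(\sqrt\eta).$$
For small $\eta$, the map $k\mapsto j(k)$ is therefore injective. Hence $K'=K$, and we may relabel so that $j(k)=k$.

Finally take $p=3h_k^2-2h_k^3$, of degree at most $3r\le n-1$. The map $h\mapsto3h^2-2h^3$ fixes $0$ and $1$ and has zero derivative at both. So $p(\hat P_j)=\mathbf 1\{j=k\}+O(\eta)$. The two forms of (10) give
$$\hat\pi_k=\pi_k+O(\eta),\qquad\hat\pi_k\,\mathbb E_{\hat P_k}\ell(w,\cdot)=\pi_kL_k(w)+O(\eta),$$
which imply (9).

**Rate.** Let $\Delta_t=\|Q_t-Q\|_*$. Each class $\{\mathbf 1_{B_i}\ell(w,z_n):w\in\mathcal W\}$ is bounded by one and has sup-norm $\varepsilon$-covering number at most $(1+2LW/\varepsilon)^d$. The entropy-integral bound (van der Vaart & Wellner, 1996, Theorem 2.14.1) shows that its uniform deviation has second moment $O(1/t)$, uniformly in $i$. By Minkowski's inequality, $\mathbb E\Delta_t^2=O(1/t)$.

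Except with probability $O(t^{-1/2})$, all groups have appeared and $\Delta_t\le t^{-1/4}$. On this event, $\hat K\le K$ and $\|\hat Q-Q\|_*\le3t^{-1/4}$. For large $t$, stability gives $\hat K=K$. Then $Q\in\mathcal M_{\hat K}$, so $\|\hat Q-Q\|_*\le2\Delta_t+1/t$. By (9), the excess of $w_t$ is $O(\Delta_t+1/t)$. Off this event it is at most one, and taking expectations finishes the proof. ∎

*Proof of Theorem 1.* (a) Let $r=\lfloor C_0N\rfloor+1\le(C_0+2)N$. Apply Propositions 1 and 2 with $C=4(C_0+2)$.

(b) Let $c=1/40000$ and $v=\lceil(100n\gamma)^2\rceil$. The hypothesis gives $n\le cK$ and $n\gamma^2\le c\chi$. Either $v=1$, or $v\le2\cdot10^4n^2\gamma^2\le n$. In both cases $n+v\le2n\le\sqrt v/(50\gamma)$, so Lemma 1 applies.

It remains to check that $2J\le K$. If $v=1$, then $2J=2(n+1)\le4n\le K$. Otherwise, by (5),
$$\ln(2J)\le v\ln\frac{4en}v\le\frac{2\cdot10^4}{\gamma^2}F(n\gamma^2)\le\frac{4\cdot10^4\,c\,y}{\gamma^2}=\ln K.\qquad∎$$

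## C MISSING DETAILS IN SECTION 4

*Proof of Proposition 3.* Fix $t\le T$. Take an $(\varepsilon/L)$-net $\mathcal N$ of $\mathcal W$ with $|\mathcal N|\le(1+2LW/\varepsilon)^d$. Then $T|\mathcal N|\le\varepsilon e^\Lambda$.

**Comparisons.** The expected MMD between $S_s$ and $\mathcal D_{I_s}$ is at most $m^{-1/2}$. By McDiarmid's and Hoeffding's inequalities, for large $C_2$ the following holds with probability at least $1-\varepsilon/3$. For every $s\le t$, $\mathrm{MMD}(S_s,\mathcal D_{I_s})<\gamma/4$, and the empirical risk on $S_s$ is within $\varepsilon$ of $L_{I_s}$ on $\mathcal N$. On this event, line 1 deletes a pair exactly when it belongs to group $I_t$.

**Stored groups.** Give each group the priority drawn at its latest arrival. At any fixed time, these priorities are i.i.d. uniform. On the event above, induction shows that the buffer holds one pair for each group with priority below $p$, and no others. If $K_t\le G$, it holds every group.

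Suppose that $K_t>G$, and let $p_0=G/(2K_t)$. The threshold can fall to $p_0$ or below only if, at some time $s\le t$, more than $G$ groups have priority at most $p_0$. By Chernoff's bound, this has probability at most $Te^{-G/6}$. At time $t$, at least $G/4$ groups have priority at most $p_0$, except with probability $e^{-G/16}$. These probabilities sum to at most $\varepsilon/3$. Outside these events, the buffer holds the $j$ groups of smallest priority, for some $j\ge G/4$.

**Objective.** Still assuming $K_t>G$, fix $j\in[G/4,K_t]$ and $w\in\mathcal N$. The $j$ groups of smallest priority form a uniform sample without replacement. Put
$$b=e^{1/\lambda}-1,\qquad\alpha=1-e^{-\varepsilon/\lambda},\qquad Y_k=e^{L_k(w)/\lambda}-1\in[0,b],$$
and let $\bar Y$ be the mean of the $Y_k$ over $\mathcal K_t$. Concavity gives $\alpha\ge\varepsilon b/(1+b)$. The variance of the $Y_k$ is therefore at most $b\bar Y\le b\alpha(1+\bar Y)/\varepsilon$.

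Bernstein's inequality holds without replacement, by the convex comparison of Hoeffding (1963, Theorem 4). It shows that the sample mean differs from $\bar Y$ by more than $\alpha(1+\bar Y)$ with probability at most
$$2\exp\Big(-\frac{j\alpha\varepsilon}{3b}\Big)\le2\exp\Big(-\frac{j\varepsilon^2e^{-1/\lambda}}3\Big).$$
A union bound over $j$ and $w$ costs at most $\varepsilon/3$. Since $[1-\alpha,1+\alpha]\subset[e^{-\varepsilon/\lambda},e^{\varepsilon/\lambda}]$, restricting (1) to the stored groups then changes it by at most $\varepsilon$ on $\mathcal N$.

With probability at least $1-\varepsilon$, the objective in line 4 is thus within $2\varepsilon$ of $\phi_t$ on $\mathcal N$. Both functions are $L$-Lipschitz, so they differ by at most $4\varepsilon$ on $\mathcal W$, and the excess of $w_t$ is at most $8\varepsilon$. The failure event adds at most $\varepsilon$. ∎
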